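\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,cite}
\usepackage[margin=3.1cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{clproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\GL}{\operatorname{GL}}

\title{Field Reduction and the Typical Partial Spread\\ over Large Fields}
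\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the typical partial spread, i.e., the typical subspace code of maximum injection distance, in certain ranges of cardinalities beyond the Gilbert--Varshamov bound. Fix $e,r\ge 2$, let $k=re$, and let $n\ge 8k^2$ be a multiple of $e$. We prove that if
$Cq^{n-2k+e-1}\log q\le S\le q^{n-2k+e}/4$ for a suitable constant $C$, then, as $q\to+\infty$, almost every partial $k$-spread of cardinality $S$ in $\F_q^n$ arises by field reduction from $\F_{q^e}$. Thus linearity over an extension field appears although it was never imposed. For $e=2$ the lower end of the range is optimal up to the value of $C$. For the same parameters, almost every non-linear code of $S$ matrices of size $k\times(n-k)$ with minimum rank distance $k$ lies in a coset of a space of $\F_{q^e}$-linear maps. The main tool is a stability theorem that constructs a field from any large family of subspaces with few intersecting pairs.
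\end{abstract}

\section{Introduction}

A basic question about any class of error-correcting codes is what a uniformly random member of the class looks like. Gruica and Ravagnani~\cite{GR} raised this question for non-linear block codes and subspace codes of fixed length over a large alphabet, and found the cardinality at which a random set stops being a code with the required distance. For partial $k$-spreads in $\F_q^n$, that is, for sets of $k$-dimensional subspaces with pairwise trivial intersections, this cardinality is $\sqrt{q^{n-2k+1}}$. Far below it, the typical partial spread is simply a random set of subspaces. Far above it partial spreads are rare, and the results of~\cite{GR} do not describe them. They exist, however, up to cardinality about $q^{n-k}$, well beyond the Gilbert--Varshamov value $q^{n-2k+1}$.

In this paper we show that beyond the Gilbert--Varshamov bound the typical partial spread can be an algebraic object. A classical construction, called \emph{field reduction}, is to give $\F_q^n$ the structure of a vector space over $\F_{q^e}$ and to use only $\F_{q^e}$-subspaces. Fix $e,r\ge2$, let $k=re$, and let $n\ge 8k^2$ be a multiple of $e$. Our main result (Theorem~\ref{thm:main}) is that
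$$\lim_{q\to+\infty}\frac{\text{number of partial $k$-spreads of cardinality $S$ obtained from $\F_{q^e}$}}{\text{number of partial $k$-spreads of cardinality $S$}}=1$$
whenever
\begin{equation}\label{eq:range}
C\,q^{n-2k+e-1}\log q\ \le\ S\ \le\ \tfrac14\, q^{n-2k+e},
\end{equation}
where $C$ depends only on $n$ and $k$. For $e=2$ the lower end of this range is optimal up to the constant (Theorem~\ref{thm:below}). For example, let $k=6$ and let $n\ge 288$ be a multiple of~$6$. As $S$ grows, the typical partial spread is at first linear over no extension of $\F_q$, then becomes linear over $\F_{q^2}$, and later becomes linear over $\F_{q^3}$.

\begin{remark}
The constraint defining a partial spread does not mention any extension field, and only a tiny fraction of all subspaces are $\F_{q^e}$-subspaces. Their advantage is that two of them cannot intersect non-trivially in fewer than $e$ dimensions, and for this reason they intersect about $q^{e-1}$ times less often than arbitrary subspaces. Our theorem says that in the range~\eqref{eq:range} all other ways of avoiding intersections, taken together, are negligible.
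\end{remark}

The closest earlier work we know of is by Mattheus and Van de Voorde~\cite{MV}. They used the container method to bound the number of partial line spreads of cardinality at least $Cq^{n-3}\log^4q$, and of partial $3$-spreads in $\F_q^6$ of cardinality at least $28q^2\log^4 q$. In those cases the count is matched, up to a factor $\exp(o(S))$, by the subsets of one largest partial spread. They also observed that eigenvalues no longer give the required estimates when $k>2$. Densities of codes with a \emph{prescribed} field of linearity are studied in~\cite{GHRW}. The opposite regime, with $q$ fixed and $n$ growing, is governed by random greedy constructions; see~\cite{BE,Lee}. We are not aware of an earlier result in which a uniformly random code acquires a field of linearity.

Our proof has the same outline as the structure theorems for sparse graphs without a given clique~\cite{OPT,BMSW}: containers, a stability theorem, and a count of defects. The main new ingredient is the stability theorem (Theorem~\ref{thm:stab}). Its proof extracts an approximate spread from a family of subspaces with few intersecting pairs, and then establishes a robust form of the classical fact that normal spreads are Desarguesian~\cite{Segre,BC}; see also~\cite{LV}. For this we use the linearity test of~\cite{BLR} and a passage from lines to planes in the spirit of~\cite{RS}.

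We also obtain upper bounds on the number of partial spreads that need no divisibility assumption (Theorem~\ref{thm:upper}). In the last part of the paper we prove the analogue of the main result, with the same parameters, for non-linear codes of $k\times(n-k)$ matrices with minimum rank distance $k$ (Theorem~\ref{thm:rank}).

\section{Preliminaries}

In the sequel $k\ge2$ and $n\ge 2k$ are fixed integers, $q$ is a prime power, $V=\F_q^n$, and $\mG$ is the set of $k$-dimensional subspaces of $V$. We let $N=|\mG|$, so that $N\sim q^{k(n-k)}$ and $N+1\le q^{kn}$.

\begin{notation}
Asymptotic notation refers to $q\to+\infty$. We always assume that $q$ is sufficiently large, and constants may depend on $n$ and $k$. Logarithms are natural. We write
$$[j]=\frac{q^j-1}{q-1},\qquad G_w=q^{n-2k+w}.$$
Thus $G_1$ and $G_k$ are the asymptotic Gilbert--Varshamov and Singleton bounds for partial spreads. \emph{Points}, \emph{lines} and \emph{planes} are subspaces of dimension $1$, $2$ and $3$. Two subspaces \emph{meet} if their intersection is non-zero, and are \emph{disjoint} otherwise. For $\mA\subseteq\mG$ and a point $v$, we denote by $\mA_v$ the set of members of $\mA$ containing $v$.
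\end{notation}

\begin{definition}
A \emph{partial spread} is a set of pairwise disjoint members of $\mG$. We denote the number of partial spreads of cardinality $S$ by $P_q(n,k,S)$, and define the \emph{exponent} $\alpha_q(n,k,S)\in[-\infty,+\infty)$ by
$$P_q(n,k,S)=q^{\alpha_q(n,k,S)\,S}/S!.$$
\end{definition}

The density function of~\cite{GR} is $\delta^{\rm I}_q(n,k,S,k)=P_q(n,k,S)/\binom NS$.

\begin{definition}
A \emph{field structure of degree $e$} on $V$ is a subring $K\subseteq\operatorname{End}_{\F_q}(V)$ that contains the scalars and is a field of order $q^e$. We let $\mG_K$ be the set of $K$-invariant members of $\mG$. A partial spread is \emph{$K$-linear} if it is contained in $\mG_K$.
\end{definition}

A field structure is generated over $\F_q$ by one matrix, so there are at most $q^{n^2}$ of them. Those of degree $e$ exist if and only if $e\mid n$, in which case they are conjugate and their number is $|\GL_n(q)|/(e\,|\GL_{n/e}(q^e)|)$. If moreover $k=re$, then $|\mG_K|\sim q^{r(n-k)}$ and there are $P_{q^e}(n/e,r,S)$ $K$-linear partial spreads of cardinality $S$.

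We will use the following form of the linearity test.

\begin{theorem}[see \cite{BLR}]\label{thm:blr}
Let $f$ be a map between finite abelian groups such that the equation $f(x+y)=f(x)+f(y)$ fails for a fraction $\varepsilon<1/6$ of the pairs $(x,y)$. Then $f$ agrees with a homomorphism outside a fraction at most $2\varepsilon$ of its domain.
\end{theorem}

\section{Graph Theory Tools}

This section collects known facts, in the form in which we apply them.

\begin{definition}
A family $\mA\subseteq\mG$ is \emph{$\beta$-thin} if each of its members meets at most $\beta|\mA|$ members of $\mA$, itself included.
\end{definition}

The first tool is the container lemma of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:cont}
Let $\mH\subseteq\mG$ and $\beta>0$. One can assign to each $T\subseteq\mH$ a $\beta$-thin family $\mA(T)\subseteq\mH$ so that every partial spread $\mC\subseteq\mH$ has a subset $T$ with
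$$|T|\le 2\beta^{-1}\log N\qquad\text{and}\qquad \mC\setminus T\subseteq\mA(T).$$
\end{lemma}

\begin{proof}
Start with $\mA=\mH$ and $T=\emptyset$. While $\mA$ is not $\beta$-thin, let $X$ be its first member, in a fixed order, that meets more than $\beta|\mA|$ members. If $X\notin\mC$, delete $X$ from $\mA$. If $X\in\mC$, add $X$ to $T$ and delete from $\mA$ everything that meets $X$. Running the procedure with the final $T$ in place of $\mC$ gives the same result, so the final family depends only on $T$. If $\beta\ge1$, then $T=\emptyset$. Otherwise each addition to $T$ multiplies $|\mA|$ by less than $1-\beta$, and $|T|\le1+\beta^{-1}\log N$.
\end{proof}

Call two members of $\mG$ \emph{near} if their intersection has dimension at least $k-1$, and \emph{far} otherwise. We use two properties of the Grassmann graph; see~\cite[Section 9.3]{BCN}. A set of pairwise near subspaces has at most $[n-k+1]\le 2q^{n-k}$ members, and at most $(q+1)^2$ subspaces are near to both members of a far pair.

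\begin{lemma}\label{lem:far}
A family $\mB\subseteq\mG$ with $|\mB|\ge4q^{n-k}$ contains at least $|\mB|^2/6$ ordered far pairs.
\end{lemma}

\begin{proof}
Consider the members that are near to at least $2|\mB|/3$ members of $\mB$. For any two of them there are at least $|\mB|/3>(q+1)^2$ subspaces near to both. Hence they are pairwise near, and there are at most $|\mB|/2$ of them. Every other member is far from at least $|\mB|/3$ members.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $2\le j<n$, and let $U$ be a random $j$-dimensional subspace of $V$ whose distribution is at most $B$ times the uniform one. Then a uniformly random hyperplane of~$U$ is within total variation distance $\sqrt{B/q}$ of a uniformly random $(j-1)$-dimensional subspace of $V$.
\end{lemma}

\begin{proof}
The Grassmann graph on $j$-dimensional subspaces has the eigenvalues $q^{i+1}[j-i][n-j-i]-[i]$ for $0\le i\le\min\{j,n-j\}$; see~\cite[Theorem 9.3.3]{BCN}. Adding~$[j]$ gives the squared singular values $q^i[j-i][n-j-i+1]$ of the inclusion matrix between $j$-dimensional and $(j-1)$-dimensional subspaces. The $i$-th is at most $q^{-i}$ times the one for $i=0$. So if $f$ and $g$ are the densities of $U$ and of its hyperplane with respect to the uniform measures, then $\|g-1\|_2^2\le\|f-1\|_2^2/q\le B/q$.
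\end{proof}

\begin{theorem}[see \cite{AKS}]\label{thm:aks}
There is an absolute constant $c_0>0$ such that, for $d\ge2$, every triangle-free graph with $m$ vertices and average degree at most $d$ has an independent set of size at least $c_0m(\log d)/d$.
\end{theorem}

\section{Thin Families of Subspaces}

The family $\mG$ is $(2/G_1)$-thin, while $\mG_K$ is $(2/G_e)$-thin if $K$ has degree $e$. In this section we prove a converse: for $n$ large, a family that is almost as large as $\mG_K$ and $o(1/G_{e-1})$-thin must come from a field.

\begin{notation}\label{not:seq}
Fix $2\le w\le k$. We consider an infinite sequence of prime powers $q$ and, for each of them, a non-empty $(\theta/G_{w-1})$-thin family $\mA\subseteq\mG$, where $\theta=\theta_q\to0$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ along the sequence. A \emph{random flag} $(X,v)$ consists of a uniformly random $X\in\mA$ and a uniformly random point $v$ of $X$.
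\end{notation}

The two main statements of this section are about a small fixed $\theta$. It suffices to prove their conclusions in the setting of Notation~\ref{not:seq}, since otherwise counterexamples would form such a sequence. Note that, given the point $v$ of a random flag, $X$ is uniform in $\mA_v$.

\begin{lemma}\label{lem:dim}
Let $(X,v)$ be a random flag and let $Y$ be uniform in $\mA_v$, independently of $X$ given $v$. Then w.h.p.\ $\dim(X\cap Y)\ge w$.
\end{lemma}

\begin{proof}
Let $a=|\mA|[k]/[n]$. A point $v$ is chosen with probability $|\mA_v|/(a[n])$, so $|\mA_v|<\sqrt\theta\, a$ with probability at most $\sqrt\theta$. For fixed $X$, the number of pairs $(v,Y)$ with $v\subseteq X\cap Y$ and $\dim(X\cap Y)<w$ is at most
$$[w-1]\,\theta|\mA|/G_{w-1}=O(\theta a[k]).$$
Each such pair with $|\mA_v|\ge\sqrt\theta\, a$ has conditional probability at most $1/(\sqrt\theta\, a[k])$. The failure probability is therefore $O(\sqrt\theta)$.
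\end{proof}

Thus a point of $X$ gives information about other points of $X$. We use this to reconstruct~$X$ from few of its points.

\begin{definition}
Suppose that to each point $v$ of $V$ we assign a subspace $W_v\supseteq v$ of dimension at most $2k$. A point is \emph{popular} if it lies in $W_v$ for more than $q^{4k}$ points $v$. A \emph{chain} in $X\in\mG$ is a sequence of points $v_1,\dots,v_t$ of $X$ such that the spaces $U_i=\sum_{j\le i}(X\cap W_{v_j})$ satisfy
$$0=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_t=X.$$
The $i$-th step of the chain is \emph{free} if $W_{v_i}\cap U_{i-1}=0$.
\end{definition}

\begin{lemma}\label{lem:chain}
The following hold, uniformly in the assignment $v\mapsto W_v$.
\begin{enumerate}[label=(\roman*)]
\item At most $o(|\mA|)$ members of $\mA$ contain a popular point.
\item At most $O(q^{sn+7k^2})$ members of $\mG$ contain no popular point and have a chain with at most $s$ free steps.
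\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $[n][2k]/q^{4k}=o(G_1)$ popular points. By thinness, each lies in at most $|\mA|/G_1$ members of $\mA$. This gives (i).

For (ii), a chain has at most $k$ steps. There are $O(1)$ choices for the dimensions of the~$U_i$ and for the set of free steps. At a free step there are at most $q^n$ choices for $v_i$. At any other step, $W_{v_i}$ contains one of the at most $q^k$ points of $U_{i-1}$. None of these is popular, so there are at most $q^{5k}$ choices for $v_i$. Finally, $U_i$ is obtained from $U_{i-1}$ by adjoining vectors of $W_{v_i}$. We adjoin $k$ vectors in total, each in at most $q^{2k}$ ways.
\end{proof}

\begin{proposition}\label{prop:size}
Let $2\le w\le k$. There is $\theta>0$ such that every $(\theta/G_{w-1})$-thin family has at most $q^{\lfloor k/w\rfloor n+7k^2+1}$ members.
\end{proposition}

\begin{proof}
We work as in Notation~\ref{not:seq}. For each point $v$ choose $Y_v,Y'_v\in\mA_v$ uniformly and independently, and let $W_v=Y_v+Y'_v$. If $\mA_v$ is empty, let $W_v=v$. Call a point $v$ of $X$ \emph{large} in $X$ if $\dim(X\cap W_v)\ge w$.

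Let $X\in\mA$ be uniform and independent of these choices. By Lemma~\ref{lem:dim} and Markov's inequality, w.h.p.\ more than half of the points of $X$ are large, and so the large points span~$X$. Then $X$ has a chain of large points. Each free step raises the dimension by at least $w$, so there are at most $\lfloor k/w\rfloor$ free steps. We conclude by fixing a suitable outcome of the choices and applying Lemma~\ref{lem:chain}.
\end{proof}

We can now prove the stability theorem. It does not assume that $e$ divides $n$.

\begin{theorem}\label{thm:stab}
Let $e,r\ge2$, $k=re$ and $n\ge8k^2$. For every $\gamma>0$ there is $\theta>0$ with the following property. If $\mA\subseteq\mG$ is $(\theta/G_{e-1})$-thin and $|\mA|\ge q^{r(n-k)-1/2}$, then there is a field structure $K$ of degree $e$ with $|\mA\cap\mG_K|\ge(1-\gamma)|\mA|$.
\end{theorem}

\begin{proof}
We work as in Notation~\ref{not:seq} with $w=e$, and choose $Y_v$, $Y'_v$ and $W_v$ as in the previous proof. Call $X\in\mA$ \emph{rigid} if it contains no popular point, is spanned by its large points, and all its chains have at least $r$ free steps. Since $(r-1)n+7k^2<r(n-k)-1$, Lemma~\ref{lem:chain} shows that w.h.p.\ a random $X\in\mA$ is rigid.

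Consider a chain of large points in a rigid $X$. Its free steps raise the dimension by at least $re=k$ in total. Hence all its steps are free, and each raises the dimension by exactly $e$. Moreover, any sequence of large points for which the spaces $U_i$ increase strictly extends to such a chain. Therefore $\dim(X\cap W_v)=e$ for every large point $v$, and if $U$ is a sum of spaces $X\cap W_u$ with $u$ large, then
\begin{equation}\label{eq:rigid}
X\cap W_v\subseteq U\ \text{ if } v\subseteq U,\qquad\qquad W_v\cap U=0\ \text{ if } v\not\subseteq U.
\end{equation}

For a random flag $(X,v)$, Lemma~\ref{lem:dim} now shows that w.h.p.\ the spaces $X\cap Y_v$, $X\cap Y'_v$ and $X\cap W_v$ are equal and have dimension $e$. The pairs $(X,Y_v)$ and $(Y_v,Y'_v)$ have the same distribution, so w.h.p.\ $Y_v\cap Y_v'$ has dimension $e$ as well, and equals $X\cap W_v$. Call a flag $(X,v)$ \emph{good} if $X$ is rigid, $v$ is large in $X$, and $X\cap W_v=Y_v\cap Y'_v$. We fix an outcome of the choices for which a random flag is good w.h.p.

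For every point $v$ that occurs in a good flag, define the $e$-dimensional space
$$D(v)=Y_v\cap Y'_v\supseteq v.$$
For a non-zero vector $x$ we write $D(x)=D(\langle x\rangle)$. A statement about $D(v)$ is understood to include that it is defined. Since rigid subspaces contain no popular point,
\begin{equation}\label{eq:gen}
\text{every point lies in $D(v)$ for at most $q^{4k}$ points $v$.}
\end{equation}
In particular, a subspace of dimension at most $2k$ meets $D(v)$ for at most $q^{6k}$ points $v$.

We say that a line $\ell$ is \emph{$\varepsilon$-flat} if one can mark at least a fraction $1-\varepsilon$ of its points so that $D(u)+D(v)$ is the same $2e$-dimensional space $\bar\ell$ for all distinct marked points $u,v$.

\begin{claim}\label{cl:lines}
The point of a random flag is within total variation distance $o(1)$ of a uniformly random point. Moreover, for some $\varepsilon=o(1)$, at least a fraction $q^{-1/2}/3$ of all lines are $\varepsilon$-flat.
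\end{claim}

\begin{clproof}
Choose $X\in\mA$ uniformly and then $x_1,\dots,x_r\in X$ uniformly and independently. Let $E$ be the event that all flags $(X,\langle x_i\rangle)$ are good and $X=D(x_1)\oplus\dots\oplus D(x_r)$. By~\eqref{eq:rigid}, $E$ holds w.h.p. On $E$ the tuple $(x_1,\dots,x_r)$ determines $X$. Hence a given tuple occurs together with $E$ with probability at most $|\mA|^{-1}q^{-kr}\le q^{1/2-rn}$. Summing over $x_3,\dots,x_r$, we see that, conditionally on $E$, the distribution of the line $\ell=\langle x_1,x_2\rangle$ is at most $2\sqrt q$ times the uniform one. Since $X$ and a uniform point of $\ell$ form a random flag, up to total variation distance $o(1)$, the first assertion follows from Lemma~\ref{lem:mix}.

Mark the points $v$ of $\ell$ for which $(X,v)$ is good. By Markov's inequality there is $\varepsilon=o(1)$ such that w.h.p.\ at least a fraction $1-\varepsilon$ of the points are marked. Assume $E$ and let $u\ne v$ be marked. By~\eqref{eq:rigid}, both $D(u)$ and $D(v)$ lie in $\bar\ell=D(x_1)\oplus D(x_2)$. If $v\subseteq D(u)$, then $\ell\subseteq D(u)$, and~\eqref{eq:rigid} gives $\bar\ell\subseteq D(u)$, which is impossible. So $D(u)\cap D(v)=0$, again by~\eqref{eq:rigid}. Thus $\ell$ is $\varepsilon$-flat w.h.p., and the bound on its distribution gives the second assertion.
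\end{clproof}

We call these lines simply \emph{flat}, and fix a marking on each. A plane is \emph{rich} if at least a fraction $q^{-1/2}/6$ of its lines are flat. By averaging, at least a fraction $q^{-1/2}/6$ of all planes are rich.

\begin{claim}\label{cl:planes}
For every rich plane $\pi$ there is a subspace $\bar\pi$ of dimension at most $3e$ that contains $D(v)$ for a fraction $1-o(1)$ of the points $v$ of $\pi$, uniformly in $\pi$.
\end{claim}

\begin{clproof}
Let $L\ge q^{3/2}/6$ be the number of flat lines in $\pi$, and let $d(v)$ be the number of those on which $v$ is marked. By the Cauchy--Schwarz inequality,
$$\sum_v d(v)^2\ge\frac{(1-\varepsilon)^2L^2(q+1)^2}{q^2+q+1}\ge(1-\varepsilon)^2L^2.$$
Pairs of equal lines contribute at most $L(q+1)=o(L^2)$ to this sum, and a pair of distinct lines contributes at most~$1$. So w.h.p.\ two random flat lines of $\pi$ intersect in a point marked on both. Three random flat lines $\ell_1,\ell_2,\ell_3$ are concurrent with probability $O(q/L)=o(1)$. Hence w.h.p.\ they form a triangle whose vertices are marked on their sides. In that case $\bar\pi=\bar\ell_1+\bar\ell_2$ has dimension at most $3e$ and contains $\bar\ell_3$.

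Fix $\ell_1,\ell_2$ for which this holds for $L'\ge L/2$ lines $\ell_3$. By Cauchy--Schwarz again, the number of points marked on at least one of these lines is at least
$$\frac{(1-\varepsilon)^2L'^2(q+1)^2}{L'^2+L'(q+1)}=(1-o(1))q^2.\qedhere$$
\end{clproof}

\begin{claim}\label{cl:normal}
For uniform and independent $x,y\in V$, w.h.p.\ the spaces $D(x)$, $D(y)$ and $D(x+y)$ are pairwise disjoint and lie in a common subspace of dimension $2e$.
\end{claim}

\begin{clproof}
Choose uniformly a rich plane $\pi$, then a line $\ell\subseteq\pi$, and then a rich plane $\pi'\supseteq\ell$. The pairs $(\pi,\ell)$ and $(\pi',\ell)$ have the same distribution. By Lemma~\ref{lem:mix}, $\ell$ is within distance $o(1)$ of a uniform line. In particular, w.h.p.\ it lies in at least half the average number of rich planes through a line, hence in at least $q^{n-4}$ of them.

Let $z$ be a uniform point of $\pi'$. Given $\pi$ and such a line $\ell$, each point outside $\ell$ equals~$z$ with probability at most $q^{4-n}$, and $z\subseteq\ell$ with probability $o(1)$. By Claim~\ref{cl:planes} and~\eqref{eq:gen}, w.h.p.\ $D(z)$ lies in $\bar\pi'$ and is disjoint from $\bar\pi$. Thus w.h.p.\ $\dim(\bar\pi\cap\bar\pi')\le2e$.

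A uniform basis $(x,y)$ of $\ell$ is within distance $o(1)$ of a uniform element of $V^2$. By Claim~\ref{cl:planes}, w.h.p.\ $D(x)$, $D(y)$ and $D(x+y)$ lie in $\bar\pi\cap\bar\pi'$. They are w.h.p.\ pairwise disjoint by~\eqref{eq:gen}, because for uniform $(x,y)\in V^2$ any two of $x,y,x+y$ are independent.
\end{clproof}

\begin{claim}\label{cl:maps}
There are a set $V_0\subseteq V$ with $|V_0|\sim q^n$ and an additive group $K$ of additive maps $V\to V$, containing the scalars, such that $\kappa\mapsto\kappa y$ is a bijection $K\to D(y)$ for all $y\in V_0$.
\end{claim}

\begin{clproof}
Suppose that the conclusion of Claim~\ref{cl:normal} holds for the pair $(a,-y)$. Then $D(a)\subseteq D(y)\oplus D(a-y)$, and projecting to the first summand gives an $\F_q$-linear bijection $\tau_y\colon D(a)\to D(y)$ with $\tau_y(a)=y$.

Let $a,y,z\in V$ be uniform and independent. W.h.p.\ Claim~\ref{cl:normal} applies to the pairs $(a,-y)$, $(a,-z)$, $(y,-z)$ and $(a-z,y-a)$, and by~\eqref{eq:gen} the sum $D(a)+D(y)+D(z)$ is direct. Then the image of $\tau_y-\tau_z$ lies in both
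$$D(y)+D(z)\qquad\text{and}\qquad D(a-y)+D(a-z).$$
These two $2e$-dimensional spaces contain $D(y-z)$. Their sum contains $D(a)\oplus D(y)\oplus D(z)$, so their intersection is exactly $D(y-z)$. We can therefore fix $a$ so that w.h.p.
$$\operatorname{im}(\tau_y-\tau_z)\subseteq D(y-z).$$
Applying this to the uniform pairs $(y+z,y)$ and $(y+z,z)$, we find that w.h.p.\ the image of $\tau_{y+z}-\tau_y-\tau_z$ lies in $D(z)\cap D(y)=0$.

Put $\tau_y=0$ where it is undefined. By Theorem~\ref{thm:blr} there is an additive map $y\mapsto\tau'_y$ from $V$ to $\operatorname{Hom}_{\F_q}(D(a),V)$ such that $\tau'_y=\tau_y\neq0$ on a set $V_0$ with $|V_0|\sim q^n$. Let $K$ consist of the maps $y\mapsto\tau'_y(u)$ with $u\in D(a)$. For $u=\lambda a$ with $\lambda\in\F_q$, this map agrees with multiplication by $\lambda$ on more than half of $V$, hence everywhere.
\end{clproof}

By Claims~\ref{cl:lines} and~\ref{cl:maps}, a uniform $X\in\mA$ and a uniform $x\in X$ satisfy $Kx=D(x)\subseteq X$ w.h.p. Thus w.h.p.\ the subgroup $\{x\in X\mid Kx\subseteq X\}$ contains more than half of $X$, which means that $X$ is $K$-invariant. It remains to show that $K$ is a field structure.

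Let $(X,v)$ and $Y$ be as in Lemma~\ref{lem:dim}. W.h.p.\ both flags $(X,v)$ and $(Y,v)$ are good, both $X$ and $Y$ are $K$-invariant and, as we saw above, $\dim(X\cap Y)=e$. Then $D(v)=X\cap Y$ is $K$-invariant. By Claim~\ref{cl:lines} we may therefore shrink $V_0$, keeping $|V_0|\sim q^n$, so that $D(y)$ is $K$-invariant for all $y\in V_0$. By Claim~\ref{cl:normal} we can fix $y_0\in V_0$ such that, for more than half of the vectors $z$,
$$z\in V_0,\qquad z+y_0\in V_0,\qquad D(z)\cap D(z+y_0)=0.$$
Given $\kappa,\kappa'\in K$, choose $\kappa''\in K$ with $\kappa''y_0=\kappa\kappa'y_0$ and let $\phi=\kappa\kappa'-\kappa''$. For every $z$ as above, $\phi(z)=\phi(z+y_0)$ lies in $D(z)\cap D(z+y_0)=0$. So $\phi=0$, and $K$ is a ring.

If $\kappa\ne0$ and $y\in V_0$, then $\kappa y$ is a non-zero vector of $D(y)$. By~\eqref{eq:gen}, $\kappa$ takes each value at most $q^{4k+1}$ times on $V_0$, and hence $|\ker\kappa|\le2q^{4k+1}$. The kernel of a product of two non-zero elements then has size at most $4q^{8k+2}<q^n$. Thus $K$ has no zero divisors, and by Wedderburn's theorem it is a field, of order $q^e$. Its elements commute with the scalars, so they are $\F_q$-linear.
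\end{proof}

\section{Partial Spreads with Few Defects}\label{sec:defects}

Theorem~\ref{thm:stab} will show that most members of a typical partial spread are $K$-invariant for some~$K$. In this section we prove that it is unlikely for most, but not all, of them to be so.

\begin{notation}\label{not:def}
Let $e,r\ge2$, $k=re$, let $n\ge8k^2$ be a multiple of $e$, and write $G=G_{e-1}$. Fix a field structure $K$ of degree $e$. Let $H$ be either the zero space or a $K$-invariant subspace of dimension $n-k$; the second case is needed only in Section~\ref{sec:rank}. Let $\mX$ be the set of members of $\mG_K$ disjoint from $H$, and let $M=|\mX|\sim q^{r(n-k)}$. A \emph{defect} is a member of $\mG\setminus\mG_K$ disjoint from $H$. A \emph{block} is a subspace $Kx$ with $x\notin H$.

For a set $\Omega$ of blocks, let $\mX_\Omega$ be the set of members of $\mX$ containing no block of $\Omega$, and let $\sigma(\Omega)=|\mX_\Omega|/M$. Let $Z_\Omega(s)$ be the number of partial spreads of cardinality $s$ in $\mX_\Omega$, and let $Z(s)=Z_\emptyset(s)$.
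\end{notation}

There is $\rho\sim q^{k-n}$ such that
\begin{equation}\label{eq:design}
\text{a block lies in $\rho M$ members of $\mX$, and two distinct blocks lie in at most $\rho^2M$.}
\end{equation}
Indeed, if $H=0$, then $\rho=(q^k-1)/(q^n-1)$ and the second number is $\rho M(q^k-q^e)/(q^n-q^e)$. Otherwise $\mX$ consists of the graphs of the $K$-linear maps from a fixed complement of $H$ to~$H$, so $\rho=q^{k-n}$ and the second number is $0$ or $\rho^2M$.

\begin{lemma}\label{lem:avoid}
Let $1\le s\le G_e/4$ and let $\Omega$ be a set of blocks.
\begin{enumerate}[label=(\roman*)]
\item If $\rho|\Omega|\le1/5$, then $M/(2s)\le Z_\Omega(s)/Z_\Omega(s-1)\le M/s$. In particular, $Z(s)\ge(M/2)^s/s!$.
\item If $\rho|\Omega|\le1/5$, then $\exp(-2s\rho|\Omega|)\le Z_\Omega(s)/Z(s)\le\exp(-s\rho|\Omega|/4)$.
\item In all cases, $Z_\Omega(s)\le\sigma(\Omega)^{s/50}Z(s)$.
\end{enumerate}
\end{lemma}

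\begin{proof}
A partial spread of cardinality $s-1$ in $\mX$ covers at most $(1/4+o(1))/\rho$ blocks. Suppose that $\rho|\Omega|\le 1/5$, and call these blocks and those of $\Omega$ forbidden. There are at most $1/(2\rho)$ forbidden blocks. By~\eqref{eq:design}, at least $M/2$ members of $\mX$ avoid them, which gives (i) by double counting. Likewise, each block that is not forbidden lies in at least $\rho M/2$ members that avoid them.

Let $\Omega'$ be obtained by adding one block to $\Omega$, with $\rho|\Omega'|\le1/5$. The difference $Z_\Omega(s)-Z_{\Omega'}(s)$ counts the partial spreads in $\mX_\Omega$ with a (necessarily unique) member through the new block. It therefore lies between $\rho MZ_{\Omega'}(s-1)/2$ and $\rho MZ_{\Omega'}(s-1)$. By (i),
$$1+s\rho/2\le Z_\Omega(s)/Z_{\Omega'}(s)\le1+2s\rho.$$
As $s\rho\le1$, part (ii) follows by adding blocks one at a time.

For (iii), write $\sigma=\sigma(\Omega)$. If $\sigma\le1/4$, then $Z_\Omega(s)\le(\sigma M)^s/s!\le(2\sigma)^sZ(s)\le\sigma^{s/2}Z(s)$. If $\sigma>1/4$, then $\log(1/\sigma)\le2(1-\sigma)$. Since $1-\sigma\le\min\{1,\rho|\Omega|\}$, some subset $\Omega'\subseteq\Omega$ satisfies $(1-\sigma)/6\le\rho|\Omega'|\le1/5$, and we apply (ii) to it.
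\end{proof}

A defect is \emph{hidden} from a family $\mY\subseteq\mX$ if it meets fewer than $|\mY|/(7G)$ members of $\mY$. The next lemma shows that hidden defects are crowded into a small region.

\begin{lemma}\label{lem:hidden}
No defect is hidden from $\mX$. If $\mY\subseteq\mX$ has cardinality $\sigma M$ with $q^{-1/2}\le\sigma<1$, and $J=G(1-\sigma)/\sigma$, then every $\frac{q}{1000J}$-thin family of defects hidden from $\mY$ has at most $80Jq^{n-k+1}$ members.
\end{lemma}

\begin{proof}
For the moment we also allow $\sigma=1$. Call a block \emph{poor} if it lies in fewer than $\rho|\mY|/2$ members of $\mY$, and let $\omega$ be the number of poor blocks. By~\eqref{eq:design}, the number of poor blocks in a uniform member of $\mX$ has mean $\omega\rho$ and variance at most $\omega\rho$. Its covariance with the indicator of $\mY$ is at most $-\sigma\omega\rho/2$. Cauchy--Schwarz gives $(\sigma\omega\rho/2)^2\le\omega\rho\,\sigma(1-\sigma)$. Hence the set $\Pi$ of points lying in poor blocks satisfies
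$$|\Pi|=\omega[e]\le\frac{4(1-\sigma)}{\sigma\rho}[e]\le5Jq^k.$$

We claim that at least half of the points of a hidden defect $X$ lie in $\Pi$. Suppose not. The blocks contained in $X$ span a proper subspace of $X$, because $X$ is not $K$-invariant. Every other block contains at most $[e-1]$ points of $X$. So $X$ meets at least $([k]/2-[k-1])/[e-1]\ge h$ blocks that are not poor, where $h=\lceil q^{k-e+1}/3\rceil$. We have $h\rho\sim1/(3G)$. By inclusion--exclusion on $h$ of these blocks, $X$ meets at least
$$h\rho|\mY|/2-h^2\rho^2M/2\ge|\mY|/(7G)$$
members of $\mY$, a contradiction. If $\sigma=1$, then $\Pi$ is empty and the first assertion follows.

Now let $\mB$ be a family of more than $80Jq^{n-k+1}$ hidden defects. Then $\sum_{v\in\Pi}|\mB_v|\ge|\mB|q^{k-1}/2$. The points with $|\mB_v|<4q^{n-k}$ contribute at most $20Jq^n\le|\mB|q^{k-1}/4$ to this sum. Over the remaining points of $\Pi$, Cauchy--Schwarz gives
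$$\sum|\mB_v|^2\ge\frac{(|\mB|q^{k-1}/4)^2}{5Jq^k}=\frac{|\mB|^2q^{k-2}}{80J}.$$
By Lemma~\ref{lem:far}, at least a sixth of this sum comes from far pairs. A far pair shares at most $[k-2]<2q^{k-3}$ points. So $\mB$ contains at least $q|\mB|^2/(960J)$ ordered pairs that meet, and it is not $\frac{q}{1000J}$-thin.
\end{proof}

\begin{proposition}\label{prop:defects}
Let $\eta=1/(1000kn)$, let $C$ be a sufficiently large constant, and let $CG\log q\le S\le G_e/4$. For any set $\Omega_0$ of blocks, the number of partial spreads of cardinality~$S$ that consist of between $1$ and $\eta S$ defects, together with members of $\mX_{\Omega_0}$, is at most
$$2\exp\left(-\frac{S}{3000}\Big(\frac1G+1-\sigma(\Omega_0)\Big)\right)Z(S).$$
\end{proposition}

\begin{proof}
For a set $T$ of defects, let $\Omega(T)$ consist of $\Omega_0$ and of the blocks that meet a member of~$T$. If $\mB$ is the set of defects in the partial spread, then its other members lie in $\mX_{\Omega(\mB)}$.

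Suppose first that $\sigma(\Omega(\mB))<q^{-1/3}$. There are at most $(N+1)^{\eta S}\le q^{S/1000}$ choices for~$\mB$. By Lemma~\ref{lem:avoid}, each has at most $q^{-S/300}Z(S)$ completions. This case contributes at most $q^{-S/500}Z(S)$, which is less than half of the stated bound.

Now suppose that $\sigma(\Omega(\mB))\ge q^{-1/3}$. Start with a set $T$ consisting of one member of $\mB$. As long as some member of $\mB$ is not hidden from $\mX_{\Omega(T)}$, add it to $T$. In the end all members of $\mB$ are hidden from $\mY=\mX_{\Omega(T)}$. Since no defect is hidden from $\mX$, the number $\sigma=\sigma(\Omega(T))$ satisfies
\begin{equation}\label{eq:sigma}
q^{-1/3}\le\sigma\le\min\big\{\sigma(\Omega_0),\ \exp(-|T|/(7G))\big\}.
\end{equation}
Fix $T$ and put $z=2S/M$. By parts (i) and (iii) of Lemma~\ref{lem:avoid}, the number of partial spreads that lead to $T$ is at most
$$\sigma^{S/100}Z(S)\sum_{\mB}z^{|\mB|},$$
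where $\mB$ runs over all partial spreads of defects hidden from $\mY$. Apply Lemma~\ref{lem:cont} to the family of these defects with $\beta=q/(1000J)$, where $J$ is as in Lemma~\ref{lem:hidden}. We have $zq^{n-k+1}\le q^{e+1-k}\le1/q$ and $J\le q^{1/3}G\log(1/\sigma)$. Therefore
$$\sum_{\mB}z^{|\mB|}\le(N+1)^{2000J(\log N)/q}\,(1+z)^{80Jq^{n-k+1}}=\exp\Big(O\Big(\frac{J\log^2q}{q}\Big)\Big)\le\sigma^{-G}.$$
As $G\le S/200$, at most $\sigma^{S/200}Z(S)$ partial spreads lead to $T$. By~\eqref{eq:sigma}, the sum over all $T$ is at most
$$Z(S)\,\sigma(\Omega_0)^{S/400}\sum_{t\ge1}N^t\exp\Big(-\frac{tS}{2800G}\Big).$$
For large $C$, the series is at most $\exp(-S/(3000G))$, and the result follows.
\end{proof}

\section{The Typical Partial Spread}

We first combine the previous sections to obtain an approximate description. Until the end of the proof of Theorem~\ref{thm:main} we use Notation~\ref{not:def} with $H=0$. Then $M$ and $Z(S)=P_{q^e}(n/e,r,S)$ do not depend on $K$. We keep $\eta=1/(1000kn)$.

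\begin{proposition}\label{prop:approx}
Let $C$ be a sufficiently large constant and let $CG\log q\le S\le G_e/4$. The number of partial spreads of cardinality $S$ that have more than $\eta S$ members outside $\mG_K$, for every field structure $K$ of degree $e$, is at most $q^{-\eta S/10}Z(S)$.
\end{proposition}

\begin{proof}
Take $\theta\le1/15$ as in Theorem~\ref{thm:stab} for $\gamma=1/2$. We claim that for every $(\theta/G)$-thin family $\mA$ there is $K$ with
\begin{equation}\label{eq:close}
|\mA\setminus\mG_K|\le q^{-1/3}M.
\end{equation}
We may assume $|\mA|>q^{-1/3}M$. Then there is $K$ such that $\mY=\mA\cap\mG_K$ contains at least half of $\mA$. Suppose that $\mB=\mA\setminus\mY$ violates~\eqref{eq:close}. Each member of $\mB$ meets at most $2\theta|\mY|/G<|\mY|/(7G)$ members of $\mA$. So $\mB$ consists of defects hidden from $\mY$, and it is $(q^{1/3}/G)$-thin. In Lemma~\ref{lem:hidden} we have $J\le2q^{1/3}G$, so the lemma applies and gives
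$$|\mB|\le160\,q^{1/3}Gq^{n-k+1}=160\,q^{1/3+2(n-k)+e-k}=O(q^{-5/3}M),$$
a contradiction.

Apply Lemma~\ref{lem:cont} with $\mH=\mG$ and $\beta=\theta/G$. The sets $T$ have at most $2knS/(\theta C)$ elements. For large $C$ this is at most $\eta S/2$, and there are at most $q^{\eta S/20}$ such sets. Fix $T$, let $t=|T|$, and take $K$ as in~\eqref{eq:close} for $\mA(T)$. The other $S-t$ members of the partial spread lie in $\mA(T)$, and at least $\eta S/2$ of them lie outside $\mG_K$. They can be chosen in at most
$$2^Sq^{-\eta S/6}\frac{M^{S-t}}{(S-t)!}\le2^Sq^{-\eta S/6}\frac{M^{S}}{S!}\le4^Sq^{-\eta S/6}Z(S)$$
ways. Summing over $T$ gives the result.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $e,r\ge2$, $k=re$, and let $n\ge8k^2$ be a multiple of $e$. There are constants $C,c>0$ such that the following holds whenever $q$ is large and
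$$CG_{e-1}\log q\le S\le G_e/4.$$
With probability at least $1-\exp(-cS/G_{e-1})$, a uniformly random partial spread of cardinality~$S$ is $K$-linear for exactly one field structure $K$ of degree $e$. In particular,
$$P_q(n,k,S)\sim\frac{|\GL_n(q)|}{e\,|\GL_{n/e}(q^e)|}\;P_{q^e}(n/e,r,S),$$
and $\delta^{\rm I}_q(n,k,S,k)=q^{-(k-r)(n-k)S}\exp(O(S))$.
\end{theorem}

\begin{proof}
There are at least $Z(S)$ partial spreads of cardinality $S$. By Proposition~\ref{prop:approx}, and by Proposition~\ref{prop:defects} with $\Omega_0=\emptyset$, the number of those that are $K$-linear for no $K$ of degree $e$ is at most
$$\Big(q^{-\eta S/10}+2q^{n^2}\exp\big(-S/(3000G)\big)\Big)Z(S).$$
For large $C$ this is at most $\exp(-S/(4000G))Z(S)$.

For uniqueness, let $K\ne K'$ have degree $e$ and pick $\phi\in K'\setminus K$. The kernels of the $q^e$ maps $\phi-\kappa$ with $\kappa\in K$ are proper and pairwise disjoint subspaces, so at most one of them has dimension greater than $n/2$. Hence $\phi x\in Kx$ for a fraction $O(1/q)$ of the vectors $x$. For any other $x$, by~\eqref{eq:design}, at most a fraction $\rho$ of the members of $\mG_K$ through $x$ contain $\phi x$. It follows that $|\mG_K\cap\mG_{K'}|=O(M/q)$. So the number of partial spreads in $\mG_K\cap\mG_{K'}$, summed over all pairs $K\neq K'$, is at most $q^{2n^2}O(1/q)^SZ(S)\le q^{-S/2}Z(S)$.

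This proves the first assertion and the asymptotic formula. The estimate for the density follows from $(M/2)^S\le S!\,Z(S)\le M^S$.
\end{proof}

Next we show that no field appears earlier. Together with the case $e=2$ of Theorem~\ref{thm:main}, this locates the transition at cardinality $\Theta(q^{n-2k+1}\log q)$ for all even $k\ge4$ and even $n\ge 8k^2$.

\begin{theorem}\label{thm:below}
Let $k\ge4$ and $n\ge8k^2$. There is $c>0$ such that, for $n\le S\le cG_1\log q$, we have $\delta^{\rm I}_q(n,k,S,k)\ge q^{-S}$. For these $S$, the proportion of partial spreads of cardinality $S$ that are $K$-linear for some field structure $K$ of degree at least $2$ tends to $0$.
\end{theorem}

\begin{proof}
Sample $m=qG_1$ members of $\mG$ uniformly and independently, and join two samples if they meet. A sample contains a given point with probability $p=[k]/[n]$, and two given points with probability at most $p^2$. So two samples are joined with probability at most $[k]p\le2/G_1$. Three samples have a common point with probability at most $[n]p^3=O(q^{1-k}/G_1^2)$, and they form a triangle without a common point with probability at most $([k]p)^3$. The expected numbers of edges and of triangles are thus at most $qm$ and $o(m)$.

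Hence, with probability at least $1/2$, deleting a vertex from each triangle leaves at least $m/2$ vertices and average degree at most $16q$. By Theorem~\ref{thm:aks}, the sample then contains a partial spread of cardinality $S_1=\lfloor cG_1\log q\rfloor$ for some constant $c>0$. Counting its subsets, we get
$$\delta^{\rm I}_q(n,k,S,k)\ge\frac12\binom{S_1}{S}\Big/\binom mS\ge\frac12\Big(\frac{S_1}{3m}\Big)^S\ge q^{-S}.$$
On the other hand, $|\mG_K|\le2q^{-k(n-k)/2}N$ if $K$ has degree at least $2$. The proportion in the statement is therefore at most $q^{n^2}(2q^{1-k(n-k)/2})^S$, which tends to $0$ for $S\ge n$.
\end{proof}

Without the divisibility assumptions we still obtain upper bounds.

\begin{theorem}\label{thm:upper}
Let $2\le w\le k$ and $S\ge CG_{w-1}\log q$, where $C$ is a sufficiently large constant.
\begin{enumerate}[label=(\roman*)]
\item We have $\alpha_q(n,k,S)\le\lfloor k/w\rfloor n+8k^2$.
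\item If $k=rw$ with $r\ge2$, $n\ge8k^2$ and $w\nmid n$, then $\alpha_q(n,k,S)\le r(n-k)-1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\theta$, every $(\theta/G_{w-1})$-thin family has at most $A$ members, where $A=q^{\lfloor k/w\rfloor n+7k^2+1}$ in (i) and $A=q^{r(n-k)-1/2}$ in (ii). This follows from Proposition~\ref{prop:size} and from Theorem~\ref{thm:stab}, since in (ii) there is no field structure of degree $w$. We may assume $S\le q^n\le A$. For large $C$ there are at most $q^{S/6}$ sets $T$ in Lemma~\ref{lem:cont}, and so $P_q(n,k,S)\le q^{S/6}A^S/S!$.
\end{proof}

\begin{remark}
For $k=6$ and $n\ge288$ divisible by $6$, our results give the following staircase, in which the terms $O(1)$ are bounded independently of $n$:
$$\alpha_q(n,6,S)=\begin{cases}
6n+O(1)&\text{if } n\le S\le cG_1\log q,\\
3(n-6)+o(1)&\text{if } CG_1\log q\le S\le G_2/4,\\
2(n-6)+o(1)&\text{if } CG_2\log q\le S\le G_3/4,\\
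n+O(1)&\text{if } CG_3\log q\le S\le G_6.
\end{cases}$$
The lower bound in the last line comes from the subsets of a spread.
\end{remark}

\begin{remark}
A quadratic lower bound on $n$ cannot be avoided in Theorem~\ref{thm:main}. Let $k'=2k-e$ and $n\ge2k'$. There is a partial $k'$-spread of cardinality $q^{n-k'}=G_e$; see~\cite{KK}. Choosing $S$ of its members, and a $k$-dimensional subspace in each, gives
$$\alpha_q(n,k,S)\ge n-k+(k-1)(k-e)-o(1).$$
This exceeds $r(n-k)$ when $n-k<e(k-1)$. For $e=k/2$, the conclusion of the theorem therefore fails whenever $3k\le n<k(k+1)/2$.
\end{remark}

\section{The Typical Rank-Metric Code}\label{sec:rank}

A set $\mC\subseteq\F_q^{k\times m}$ with $k\le m$ has minimum rank distance $k$ if the difference of any two distinct members has full rank. No linearity is assumed. We show that, in the range of Theorem~\ref{thm:main}, the typical such code is confined to a small affine subspace.

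\begin{theorem}\label{thm:rank}
Let $e,r\ge2$, $k=re$, and let $n=k+m\ge8k^2$ be a multiple of $e$. Let $CG_{e-1}\log q\le S\le G_e/4$, where $C$ is a sufficiently large constant. Choose $\mC\subseteq\F_q^{k\times m}$ uniformly among the codes of cardinality $S$ and minimum rank distance $k$. With probability tending to $1$, one can make $\F_q^k$ and $\F_q^m$ into $\F_{q^e}$-vector spaces so that $x\mapsto x(A-B)$ is $\F_{q^e}$-linear for all $A,B\in\mC$. In particular, $\mC$ lies in an affine subspace of dimension $km/e$ over $\F_q$.
\end{theorem}

\begin{proof}
Sending $A$ to $\{(x,xA)\mid x\in\F_q^k\}$ identifies these codes with the partial spreads whose members are disjoint from $W=0\oplus\F_q^m$. We show that almost all of them are $K$-linear for a field structure $K$ of degree $e$ that leaves $W$ invariant. This suffices, because then each map $x\mapsto(x,xA)$ is a $K$-linear section of $V\to V/W$, and the difference of two sections is a $K$-linear map $V/W\to W$.

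We use Notation~\ref{not:def} with $H=0$ unless stated otherwise. Some $K$ leaves $W$ invariant, since $e$ divides $k$ and $m$. Let $Z^*$ be the number of $K$-linear partial spreads of cardinality $S$ with members disjoint from $W$; it is the same for all such $K$. The set $\Omega$ of blocks in $W$ has $\rho|\Omega|\sim q^{-e}$, so Lemma~\ref{lem:avoid}(ii) gives
\begin{equation}\label{eq:zstar}
Z^*\ge\exp(-3Sq^{-e})\,Z(S).
\end{equation}
By Proposition~\ref{prop:approx}, all but $o(Z^*)$ of the partial spreads under consideration have at most $\eta S$ members outside $\mG_K$ for some $K$. We treat each of the at most $q^{n^2}$ field structures separately.

Suppose that $W$ is not $K$-invariant, and let $\Omega_0$ be the set of blocks meeting $W$. The blocks contained in $W$ span a proper subspace of $W$, so $|\Omega_0|\ge q^{m-1}/[e-1]\ge q^{m-e+1}/2$. Inclusion--exclusion on $\lceil q^{m-e+1}/2\rceil$ of these blocks gives $1-\sigma(\Omega_0)\ge q^{1-e}/3$. By Lemma~\ref{lem:avoid}(iii) and Proposition~\ref{prop:defects}, this $K$ accounts for at most $3\exp(-Sq^{1-e}/9000)Z(S)$ partial spreads. By~\eqref{eq:zstar}, this is $o(q^{-n^2}Z^*)$.

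If $W$ is $K$-invariant, we apply Proposition~\ref{prop:defects} with $H=W$ and $\Omega_0=\emptyset$. The number of partial spreads with between $1$ and $\eta S$ defects is at most $2\exp(-S/(3000G))Z^*$, which is $o(q^{-n^2}Z^*)$ for large $C$.
\end{proof}

\section{Discussion and Future Work}

Gruica and Ravagnani~\cite{GR} asked which invariants of a metric space govern the distance properties of its random subsets. For partial spreads, the size of a ball locates the cardinality at which they become rare. Our results show that, in large dimension and beyond the Gilbert--Varshamov bound, the field structures on the ambient space enter as well. In the range~\eqref{eq:range}, with $k=re$, $e,r\ge 2$ and $n\ge 8k^2$, the exponent is $r(n-k)+o(1)$ if $e$ divides $n$, and at most $r(n-k)-1/3$ if it does not.

Several questions remain open. We do not know the constant in the threshold $\Theta(G_1\log q)$, nor the typical structure when the divisibility conditions fail. Our reconstruction argument needs $n$ to be large, and so it says nothing about the case $n=2k$, which corresponds to translation nets. Finally, it would be interesting to know whether algebraic structure also appears in typical subspace codes of minimum distance smaller than $k$.

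\end{document}
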